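\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\def\Pr{\mathop{\rm Pr}\nolimits}
\def\V{{\mathbf V}}\def\X{{\mathbf X}}\def\Y{{\mathbf Y}}
\def\K{{\mathbf K}}\def\B{{\mathbf B}}
\def\x{{\mathbf x}}\def\y{{\mathbf y}}\def\z{{\mathbf z}}
\def\ba{{\mathbf a}}\def\bk{{\mathbf k}}\def\bp{{\mathbf p}}\def\bv{{\mathbf v}}
\def\TT{{\mathcal T}}

\title{Whether Any Observational Distribution Can Identify\\ a Causal Effect Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some unidentifiable causal effects become identifiable once the observational distribution is known. Others remain unidentifiable at every strictly positive distribution. We show that no algorithm can tell these two kinds of effects apart from the causal graph, even with one treatment, one outcome and one hidden variable. Our reduction has the largest possible gap. In each graph that it produces, either some strictly positive distribution identifies the effect, or the assumption-free natural bounds are sharp at every distribution. Hence it is also undecidable whether a causal graph can ever improve on the natural bounds. When all observed variables are binary, both problems are NEXP-hard. We complement these results with a complete graphical criterion for the first problem on semi-Markovian graphs whose bidirected edges are disjoint.
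\end{abstract}

\section{Introduction}

How likely would a student be to graduate if the school assigned a tutor? The answer is a causal effect, written $\Pr_\x(\y)$ for a treatment $\x$ and an outcome $\y$ \citep{pearl09}. Given a causal graph with observed variables $\V$, the effect is classically identifiable when \emph{every} strictly positive observational distribution $\Pr(\V)$ induced by the graph determines its value. This property has a complete graphical criterion that can be checked in polynomial time, and each failure has a short certificate called a hedge \citep{tian02,shpitser06,huang06}.

A hedge does not rule out identification from additional knowledge, such as context-specific independencies \citep{tikka19} or functional dependencies \citep{chen24b}. \citet{chen24a} brought these settings together under the name of constrained identifiability, and added the constraint that $\Pr(\V)$ is a known table $\Pr^\star(\V)$. They observed that unidentifiable effects then fall into two kinds. Their Proposition~1 gives an effect that is identifiable at some $\Pr^\star(\V)>0$, and their Proposition~2 gives one that is identifiable at no such distribution. The distinction matters before any data are collected. An observational study may settle an effect of the first kind, but under positivity it cannot settle one of the second kind. One would therefore like a graphical criterion that separates the two, just as hedges separate identifiable effects from unidentifiable ones.

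We prove that no such criterion exists. From a finite set of Wang tiles we build a causal graph with one treatment, one outcome and one hidden variable. If the tiles admit a periodic tiling, some strictly positive distribution identifies the effect. If they do not, then at every distribution the effect can take every value within the natural bounds of \citet{manski90}, which hold without any graph. Thus no algorithm can even separate graphs that sometimes determine the effect from graphs that never say anything about it.

Earlier hardness results concern different questions. Identification is hard when context-specific independencies are part of the input \citep{tikka19}, and for linear models when a covariance matrix is part of the input \citep{dorfler24}. Sharp bounds for a given table can be computed by polynomial programming \citep{zhang22,duarte24}, and the bounding problem is NP-hard \citep{zaffalon24}. Closest in spirit is the work of \citet{bellot26}, who decides from the graph whether sharp bounds are given by one linear program, provided each c-component has at most two hidden variables. In our graphs the bounds are always given by a linear program. What cannot be decided is whether that program ever returns anything other than the natural bounds. Undecidability is known for implication problems about conditional independence \citep{li22,li24}, and the first of these works also reduces from periodic tilings. Those problems take a list of independence statements or two graphs as input. Ours takes one graph and the names of two variables.

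The paper proceeds as follows. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sometimes} defines the two kinds of effects and separates them completely when bidirected edges are disjoint. Section~\ref{sec:mech} reduces questions about distributions to questions about a single deterministic mechanism. Section~\ref{sec:encode} encodes logical formulas in such mechanisms. Section~\ref{sec:main} gives the main theorem and its consequences, and Section~\ref{sec:conclusion} concludes. Proofs appear in the Appendix.

\section{Technical Preliminaries}\label{sec:prelim}

We write variables in uppercase and their states in lowercase, with boldface for sets and their instantiations. A causal graph $G$ is a DAG with observed variables $\V$. Its other variables are hidden. Unless stated otherwise, each observed variable has finitely many states, and at least two. A \emph{model} of $G$ gives finitely many states to each hidden variable and a conditional probability table (CPT) to each variable. We place no limit on the number of hidden states. Treatments $\X$ and outcomes $\Y$ are disjoint, nonempty subsets of $\V$.

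\begin{definition}
Let $\Pr^\star(\V)$ be induced by some model of $G$. The \underline{identified set} of $\Pr_\x(\y)$ at $\Pr^\star$ is the set of values that $\Pr_\x(\y)$ takes over all models that induce $\Pr^\star(\V)$. The effect is \underline{identifiable at $\Pr^\star$} if this set has one element.
\end{definition}

In the notation of \citet{chen24a}, this is identifiability with respect to $\langle G,\V,\mathcal M[\Pr(\V)=\Pr^\star(\V)]\rangle$. For every graph, the identified set lies in the \emph{natural interval} \citep{manski90}
\begin{equation}\label{eq:natural}
\bigl[\,\Pr^\star(\x,\y),\ \ \Pr^\star(\x,\y)+1-\Pr^\star(\x)\,\bigr].
\end{equation}

\section{Sometimes-Identifiable Causal Effects}\label{sec:sometimes}

Like classical identifiability, the next notions depend only on $G$, $\V$, $\X$ and $\Y$.

\begin{definition}
The effect $\Pr_\x(\y)$ is \underline{sometimes identifiable} if, for some choice of states for $\V$, it is identifiable at some $\Pr^\star(\V)>0$ induced by $G$. Otherwise it is \underline{never identifiable}. The graph is \underline{uninformative} about the effect if, for every choice of states and every $\Pr^\star(\V)$ induced by $G$, the identified set is the whole interval~\eqref{eq:natural}.
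\end{definition}

An effect is sometimes identifiable exactly when some satisfiable constraint on a strictly positive $\Pr(\V)$ makes it identifiable. If the graph is uninformative then the effect is never identifiable, since positivity gives $\Pr^\star(\x)<1$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth,hid/.style={circle,draw,inner sep=1.5pt}]
\begin{scope}
\node (X) at (0,0) {$X$}; \node (Y) at (1.4,0) {$Y$}; \node[hid] (U) at (0.7,1) {$U$};
\path (X) edge (Y) (U) edge (X) (U) edge (Y);
\node at (0.7,-1.6) {(a)};
\end{scope}
\begin{scope}[xshift=3cm]
\node (Z) at (0,-1) {$Z$}; \node (X) at (0,0) {$X$}; \node (Y) at (1.4,0) {$Y$}; \node[hid] (U) at (0.7,1) {$U$};
\path (Z) edge (X) (X) edge (Y) (U) edge (X) (U) edge (Y);
\node at (0.7,-1.6) {(b)};
\end{scope}
\begin{scope}[xshift=6cm]
\node (Z) at (1.2,-1) {$Z$}; \node (X) at (0,0) {$X$}; \node (R) at (1.2,0) {$R$}; \node (Y) at (2.4,0) {$Y$}; \node[hid] (U) at (1.2,1) {$U$};
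\path (Z) edge (R) (X) edge (R) (R) edge (Y) (U) edge (X) (U) edge (R) (U) edge (Y);
\node at (1.2,-1.6) {(c)};
\end{scope}
\begin{scope}[xshift=10.2cm]
\node (I) at (0,-1) {$I_0,I_1$}; \node (A) at (0,0) {$A$}; \node (W) at (1.4,0) {$W$}; \node[hid] (U) at (0.7,1) {$U$};
\path (I) edge (A) (A) edge (W) (U) edge (A) (U) edge (W);
\node at (0.7,-1.6) {(d)};
\end{scope}
\end{tikzpicture}
\caption{(a)--(c) Three causal graphs; (d) a certifier. The variable $U$ is hidden.}
\label{fig:graphs}
\end{figure}

Figure~\ref{fig:graphs}(a) is the never-identifiable example of \citet{chen24a}. Adding an instrument, as in Figure~\ref{fig:graphs}(b), makes the effect sometimes identifiable, because instrumental bounds can collapse to a point \citep{balke97}. To illustrate, let $Y$ and $Z$ be bits, and let $\Pr^\star(x,y\mid z)$ be $1/2$ for $y=z$ and $1/4$ otherwise. Let $\Pr^\star(\bar x,y\mid z)=1/8$. Every model satisfies $\Pr_x(y)\ge\Pr(x,y\mid z)$ for all $z$. Hence both values of $\Pr_x(Y)$ are at least $1/2$, and so equal to $1/2$.

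When bidirected edges do not touch, these two examples account for all cases.

\begin{theorem}\label{thm:matching}
Suppose that every hidden variable of $G$ is a root with exactly two children, and that no variable has two hidden parents. Then $\Pr_\x(\y)$ is never identifiable iff there are $X\in\X$ and $Y\in\Y$ such that $X$ is a parent of $Y$, the two share a hidden parent, and every parent of $X$ is a parent of $Y$. If there is no such pair, the effect is identifiable at some $\Pr^\star(\V)>0$ over binary variables.
\end{theorem}

The rest of the paper shows that nothing of this sort survives when a hidden variable may have many children.

\section{Testing Identifiability Using Mechanisms}\label{sec:mech}

We now take a single treatment $X$ and a single outcome $Y$. A \emph{single-confounder graph} has one hidden variable $U$, which is a root. Each observed variable is either a root, called an \emph{input}, or a child of $U$, called \emph{internal}. We also require that $X$ and $Y$ be internal and that $U$ be the only parent of $X$. We write $\z$ for an instantiation of the inputs.

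\begin{definition}
A \underline{mechanism} $\tau$ assigns to each internal variable $V$ a function $\tau_V$ from instantiations of its observed parents to states of $V$. The \underline{natural run} $\tau(\z)$ evaluates these functions in topological order on input $\z$. The \underline{treated run} does the same with $X$ set to $x$. A parent instantiation of $V$ is \underline{used} if it occurs in some natural run. Two mechanisms are \underline{twins} if they have the same natural run on every input.
\end{definition}

Mechanisms are the response functions of \citet{balke97}. Every model has the same $\Pr(\V)$ and $\Pr_x(Y)$ as a model in which $U$ selects a mechanism from some distribution $\pi$.\footnote{Given $U=u$, draw each value $\tau_V(\bp)$ independently from the CPT row $\theta_{V\mid\bp,u}$. As a result, Theorems~\ref{thm:main} and~\ref{thm:binary} also hold when the states of $U$ are fixed, provided there are at least as many states as mechanisms.} Since $X$ has no observed parents, $\tau_X$ is a constant. Induction along a topological order gives a fact that we use throughout:
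\begin{equation}\label{eq:twin}
\text{$\tau'$ is a twin of $\tau$ iff $\tau'$ agrees with $\tau$ on all parent instantiations that $\tau$ uses.}
\end{equation}
Observational data cannot distinguish twins, but twins may differ in their treated runs.

\begin{definition}
Let $\tau$ be a mechanism with $\tau_X\ne x$. We call $\tau$ \underline{loose} if, for each state $y'$ of $Y$, some twin of $\tau$ has $Y=y'$ in all its treated runs. We call $\tau$ \underline{stable} if, for every twin and every input, $Y$ has the same state in the treated run as in the natural run.
\end{definition}

Consider Figure~\ref{fig:graphs}(c) with binary variables and the mechanism $X=\bar x$, $R=Z$, $Y=0$. Parent instantiations of $R$ that contain $x$ are unused, so a twin may give $R$ any state in a treated run. However, both parent instantiations of $Y$ are used, so $Y$ remains $0$ and the mechanism is stable. Now add the edge $Z\to Y$. For each $z$, only one pair $(z,r)$ is used by $Y$. A twin can make $R$ produce the other pair and then make $Y$ respond to it as it likes. Every mechanism with $\tau_X\ne x$ is now loose.

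\subsection{Loose Mechanisms}

\begin{proposition}\label{prop:loose}
A single-confounder graph is uninformative about $\Pr_x(y)$ if, for every choice of states, every mechanism with $\tau_X\ne x$ is loose.
\end{proposition}

\subsection{Stable Mechanisms}

A stable mechanism identifies the effect at the distribution that it induces, but that distribution has many zeros. Mixing in relabeled copies of the mechanism removes the zeros. It also creates a difficulty, since the mixture may have other explanations that involve unstable mechanisms. We resolve this by adding variables whose distribution rules out those explanations.

\begin{definition}\label{def:cert}
A \underline{certifier} consists of four inputs, grouped into two pairs $I_0$ and $I_1$, an internal variable $A$, and a pair $W$ of internal variables. The observed parents of $A$ are the four inputs. The only observed parent of each member of $W$ is $A$; see Figure~\ref{fig:graphs}(d). For a single-confounder graph $H$, let $H^+$ be the result of adding one certifier for each internal variable of $H$, using the same hidden variable $U$.
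\end{definition}

\begin{proposition}\label{prop:stable}
Suppose that $H$ has a stable mechanism for some choice of states in which $X$ is binary. Then $\Pr_x(y)$ is identifiable in $H^+$ at a rational distribution $\Pr^\star(\V)>0$ with $\Pr^\star(x)=1/2$. The variables of $H$ keep their states. If they are all binary, then so are the added variables.
\end{proposition}

Each certifier attains equality in an instrumental inequality, of the kind studied by \citet{pearl95} and \citet{bonet01}. Equality lets us recover the joint distribution of any variable of $H$ with the responses of $W$ to \emph{both} states of $A$. These two responses together name the relabeling in use. A single observation shows only one of them, which leaves room for strict positivity. Note that no observed variable of a certifier is an ancestor of $Y$, so the ID algorithm would discard all of them at its first step.

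\section{Encoding Clause Systems as Causal Graphs}\label{sec:encode}

\subsection{Clause Systems}

\begin{definition}
A \underline{clause system} $\Phi$ has finitely many coordinates, predicates, clauses and demands. Each predicate has a set of coordinates as its \underline{scope}. A \underline{clause} is a disjunction of predicates and negated predicates. A \underline{demand} is a pair $(p,i)$ with $i$ in the scope of $p$. A \underline{solution} gives each coordinate a finite nonempty domain, and each predicate a Boolean function of the coordinates in its scope, such that:
\begin{enumerate}
\item[(i)] every clause is true at every assignment of values to the coordinates;
\item[(ii)] for each demand $(p,i)$ and all values of the other coordinates, some value of coordinate $i$ makes $p$ true.
\end{enumerate}
The solution is \underline{strict} if all domains have at least two elements and, in (ii), some value of coordinate $i$ also makes $p$ false.
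\end{definition}

\subsection{Graph Construction}

We build a single-confounder graph $H_\Phi$ from two disjoint copies of $\Phi$. Number the coordinates of the two copies $1,\dots,n$. A \emph{demand pair} $e=((p,i),(q,j))$ consists of a demand of the first copy and a demand of the second. The inputs of $H_\Phi$ are $Z_0,Z_1,\dots,Z_n,Z_D,Z_F$. Table~\ref{tab:graph} lists the internal variables, using three further notions.

\begin{table}[t]
\centering\small
\begin{tabular}{llp{5.6cm}p{3.5cm}}
\toprule
Variable & One for each & Observed parents & Value under $\tau^\circ$\\
\midrule
$X$ & & none & $\bar x$\\
$R_i$ & $i=0,\dots,n$ & $X$, $Z_i$ & $Z_i$\\
$N_p$ & predicate $p$ & $R_0$; each $R_k$ with $k$ in the scope of $p$ & $R_0\wedge p$\\
$N_e$ & $e=((p,i),(q,j))$ & each $R_k$ with $k$ in the scope of $p$ or $q$ & $p\wedge q$\\
$D_\alpha$ & atom $\alpha=(N,i)$ & $N$, $\K_\alpha$, $Z_i$, $Z_D$ & $Z_D$\\
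$C_\alpha$ & atom $\alpha$ & $D_\alpha$, $\K_\alpha$ & $D_\alpha\wedge\neg\alpha$\\
$L_c$ & rule $c$ & $X$; $N_p$ for each literal $p$ of $c$; $C_\alpha$ for each literal $\neg\alpha$ of $c$ & disjunction of the parents other than $X$\\
$L_e$ & demand pair $e$ & $X$, $N_e$ & $N_e$\\
$F$ & & $X$, all inputs & $Z_F$\\
$T_\B$ & watched set $\B$ & $\B$, $F$ & $0$\\
$Y$ & & all inputs, all $T_\B$ & $0$\\
\bottomrule
\end{tabular}
\caption{Internal variables of $H_\Phi$. Each is also a child of $U$. The last column defines a mechanism $\tau^\circ$ from a solution of $\Phi$, with $R_k$ holding the value of coordinate $k$ for $k\ge1$.}
\label{tab:graph}
\end{table}

\emph{Atoms.} The atoms are $(N_p,0)$ for each predicate $p$ of either copy, and $(N_e,i)$ and $(N_e,j)$ for each demand pair $e=((p,i),(q,j))$. We identify $p$ with the atom $(N_p,0)$. The \emph{context} $\K_\alpha$ of an atom $\alpha=(N,i)$ is the set of observed parents of $N$ other than $R_i$. It is always a subset of $\{R_1,\dots,R_n\}$. Under a mechanism $\tau$, the atom is \emph{true} at an instantiation $\bk$ of its context if $\tau_N(\cdot,\bk)$ is a nonconstant function of $R_i$.

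\emph{Rules.} The rules are the clauses of both copies, together with the following two clauses for each demand pair $e=((p,i),(q,j))$:
\begin{equation}\label{eq:link}
\neg(N_e,j)\vee p\qquad\text{and}\qquad \neg(N_e,i)\vee q .
\end{equation}

\emph{Watched sets.} There is one watched set for each atom $\alpha=(N,i)$, one for each rule $c$, and one for each demand pair $e=((p,i),(q,j))$:
\[
\B_\alpha=\{C_\alpha,Z_i,Z_D\}\cup\K_\alpha,\qquad
\B_c=\{L_c,R_1,\dots,R_n\},\qquad
\B_e=\{L_e\}\cup\K_e .
\]
Here $\K_e$ is the set of observed parents of $N_e$ other than $R_i$ and $R_j$.

The construction works as follows. A twin can give the children of $X$ any states in a treated run. If this puts a watched set $\B$ in a configuration that never occurs naturally, then $T_\B$ can notify $Y$, and the mechanism is loose. To avoid this, each $L_c$ must be able to vary naturally while $R_1,\dots,R_n$ stay fixed. The variation must come from a parent of $L_c$. A parent $N_p$ can supply it only where $p$ is true. The set $\B_\alpha$ ensures that a parent $C_\alpha$ can supply it only where $\alpha$ is false. This enforces the rules. The sets $\B_e$ enforce one demand from each pair, and hence all demands of at least one copy.

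\begin{proposition}\label{prop:no}
If $\Phi$ has no solution then, for every choice of states, every mechanism of $H_\Phi$ with $\tau_X\ne x$ is loose.
\end{proposition}

\begin{proposition}\label{prop:yes}
If $\Phi$ has a strict solution, then $H_\Phi$ has a stable mechanism. For $1\le i\le n$, the states of $R_i$ and $Z_i$ are the domain of coordinate $i$. All other observed variables are binary.
\end{proposition}

\section{Undecidability and Its Consequences}\label{sec:main}

\subsection{Unrestricted States}

A Wang tile is a square with colored edges. A \emph{periodic tiling} by a finite set $\TT$ of tiles is a map $\mathbb Z_k\times\mathbb Z_l\to\TT$, for some $k,l\ge1$, in which neighboring tiles have the same color on their common edge. It is undecidable whether a given $\TT$ admits a periodic tiling \citep{gurevich72}. We express this property as a clause system, following the classical encoding of tilings in first-order logic \citep{kahr62}, and obtain our main result.

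\begin{theorem}\label{thm:main}
From a finite set $\TT$ of Wang tiles one can compute a causal graph $G_\TT$, with one hidden variable, one treatment $X$ and one outcome $Y$, such that:
\begin{enumerate}
\item[(a)] if $\TT$ admits a periodic tiling, then $\Pr_x(y)$ is identifiable at a rational $\Pr^\star(\V)>0$ in which $X$ and $Y$ are binary;
\item[(b)] otherwise, $G_\TT$ is uninformative about $\Pr_x(y)$.
\end{enumerate}
Consequently, it is undecidable whether a causal effect is sometimes identifiable, and it is undecidable whether a causal graph is uninformative about a causal effect.
\end{theorem}

In particular, hedges have no counterpart for never-identifiable effects, however large we allow the certificates to be.

\begin{corollary}\label{cor:certs}
No sound system of algorithmically checkable certificates covers all never-identifiable effects. No computable function of the size of the graph bounds the number of states needed to identify a sometimes-identifiable effect.
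\end{corollary}

Exact identification at one distribution may look like a knife-edge property. The gap in Theorem~\ref{thm:main} shows that undecidability does not depend on this.

\begin{corollary}\label{cor:robust}
In case (a), for each $\varepsilon>0$ there is a nonempty open set of models with strictly positive CPTs at which the identified set has diameter less than $\varepsilon$ times the length of the natural interval. In case (b), the two sets coincide at every model.
\end{corollary}

\subsection{Known States}

\citet{chen24a} assume that the states of the variables are given. For single-confounder graphs, both of our questions then become sentences over the reals and are decidable. They remain provably intractable.

\begin{theorem}\label{thm:binary}
When all observed variables are binary, it is NEXP-hard to decide whether $\Pr_x(y)$ is identifiable at some $\Pr^\star(\V)>0$. It is also NEXP-hard to decide whether the identified set is ever smaller than the natural interval. Both claims hold for graphs with one hidden variable.
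\end{theorem}

Since $\mathrm P\ne\mathrm{NEXP}$, neither problem has a polynomial-time criterion.

\subsection{Countably Many States}

Some tile sets tile the plane but admit no periodic tiling \citep{berger66}. They give graphs whose information about an effect is invisible in every finite table.

\begin{corollary}\label{cor:infinite}
There is a causal graph that is uninformative about $\Pr_x(y)$ for all finite state sets, although the effect is identifiable at some $\Pr^\star(\V)>0$ when variables may have countably many states.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We studied whether knowledge of the observational distribution can ever identify a given causal effect. The question has a simple graphical answer when bidirected edges are disjoint. With one hidden variable that has many children, it is undecidable, and it is NEXP-hard for binary variables. The same holds for the question of whether a graph can ever tighten the natural bounds. Our results leave open the case of semi-Markovian graphs with overlapping bidirected edges. Replacing $U$ by pairwise confounders preserves classical identifiability, but it changes the set of models that induce a given table, so our reduction does not carry over.

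\appendix
\section{Proofs}

\subsection*{Proof of Theorem~\ref{thm:matching}}

\begin{proof}
For $S\subseteq\V$, the c-factor $Q[S]$ is the product of the CPTs of $S$, averaged over the hidden variables. The c-components of $G$ are the pairs that share a hidden parent and the remaining singletons. We have
\[
\Pr(\bv)=\prod_S Q[S],\qquad \Pr_\x(\y)=\sum_{\V\setminus(\X\cup\Y)}\ \prod_S Q[S\setminus\X],
\]
where $S$ ranges over the c-components. If $\Pr(\V)>0$, each such $Q[S]$ is positive and is determined by $\Pr(\V)$ \citep{tian02}. Also $Q[S']\ge Q[S]$ whenever $S'\subseteq S$.

Suppose that a pair $X,Y$ as in the theorem exists, and take any model with $\Pr(\V)>0$. Let $\bp$ range over instantiations of the observed parents of $Y$ other than $X$. Write $Q[X,Y]=f(x'\mid\bp)\,g(y'\mid x',\bp)$, where $f=Q[X]$ depends only on the observed parents of $X$. We change the model on this c-component. Let its hidden variable list a state of $X$ for each instantiation of the observed parents of $X$, drawn independently from $f$, and let $X$ take the listed state. Every parent of $X$ is a parent of $Y$, so $Y$ can look up the listed state too. Let $Y$ follow $g$ if $X$ has that state, and an arbitrary distribution $\rho$ otherwise. Then $Q[X,Y]$ and $\Pr(\V)$ are unchanged, while
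\[
Q[Y](y\mid x,\bp)=f(x\mid\bp)\,g(y\mid x,\bp)+\bigl(1-f(x\mid\bp)\bigr)\rho(y).
\]
Since $f<1$ and all other factors are positive, $\Pr_\x(\y)$ is strictly increasing in $\rho(y)$. The effect is therefore never identifiable.

Suppose now that there is no such pair, and let all observed variables be binary. Call a c-component $\{X,Y\}$ \emph{special} if $X\in\X$, $Y\in\Y$ and $X$ is a parent of $Y$. In a special c-component, $X$ has an observed parent $Z$ that is not a parent of $Y$. Let the hidden variable be a fair bit $U$. Set $X=x$ if $U=Z$, and let $X$ be a fair coin otherwise. Set $Y=U$ if $X=x$, and let $Y$ be a fair coin otherwise. Then $Q[X,Y]$ is the positive table given in Section~\ref{sec:sometimes}. Give uniform CPTs to all other variables, and let $\Pr^\star(\V)>0$ be the result.

Take any model that induces $\Pr^\star$. A c-component $S$ without treatments has $Q[S]=2^{-|S|}$, and one with only treatments contributes the factor $1$. Each remaining c-component has the form $\{X,V\}$ with $X\in\X$ and $V\notin\X$. It contributes $Q[V]$, which is a conditional distribution of $V$ given its observed parents. We claim that $Q[V]=1/2$ at $X=x$ whenever $V\in\Y$.
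\begin{itemize}
\item If $X$ is not a parent of $V$, then $Q[V]=\sum_X Q[X,V]=1/2$.
\item Otherwise the c-component is special and $Q[V]$ does not depend on $Z$. Setting $Z=v$ in $Q[V]\ge Q[X,V]$ gives $Q[V]\ge1/2$ for both states $v$, so equality holds.
\end{itemize}
Thus $\prod_S Q[S\setminus\X]$ is a Bayesian network in which every outcome has the constant CPT $1/2$. Summing out the other variables in reverse topological order gives $\Pr_\x(\y)=2^{-|\Y|}$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:loose}}

\begin{proof}
Take a model that induces $\Pr^\star$, with distribution $\pi$ over mechanisms. Fix $\lambda\in[0,1]$ and a state $y'\ne y$. Replace each mechanism with $\tau_X\ne x$ by one of two twins. With probability $\lambda$ use a twin whose treated runs all have $Y=y$, and otherwise use one whose treated runs all have $Y=y'$. The new model still induces $\Pr^\star$. For mechanisms with $\tau_X=x$ the treated and natural runs coincide, so these contribute $\Pr^\star(x,y)$ to the effect. The others contribute $\lambda(1-\Pr^\star(x))$. As $\lambda$ varies, the effect covers~\eqref{eq:natural}.
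\end{proof}

\subsection*{Proof of Proposition~\ref{prop:stable}}

\begin{proof}
Let $\tau^\circ$ be a stable mechanism of $H$. In this proof, $\z$ ranges over the inputs of $H$.

\emph{Shifted mechanisms.} Identify the states of each internal variable $V$ of $H$ with a cyclic group $\Gamma_V$, taking $\bar x=0$ and $x=1$. For $\sigma\in\prod_V\Gamma_V$, define $\tau^\sigma_V(\bp)=\tau^\circ_V(\bp-\sigma)+\sigma_V$. Here each internal parent is shifted by its own component of $\sigma$, and inputs are not shifted. The natural runs satisfy $\tau^\sigma(\z)=\tau^\circ(\z)+\sigma$. If $\sigma_X=0$, then $\tau^\sigma$ differs from $\tau^\circ$ only by renaming states of variables other than $X$, so it is stable. If $\sigma_X=1$, every twin of $\tau^\sigma$ has $X=x$ in its natural runs. In both cases,
\begin{equation}\label{eq:shift}
\text{every twin of $\tau^\sigma$ gives $Y$ the same state in its treated and natural runs.}
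\end{equation}

\emph{The distribution.} In the certifier for $V$, let $A$ be binary, and let each of the pairs $I_0$, $I_1$, $W$ range over $\Omega=\Gamma_V\times\{0,1\}$. For a mechanism of $H^+$, let $w_0,w_1\in\Omega$ be the responses of $W$ to $A=0$ and $A=1$. Let $\ell(w_0,w_1)\in\Gamma_V$ be the sum of their first components.

Define a model $M^\star$ with uniform inputs as follows. Independently for each certifier, $U$ draws uniform $w_0,w_1$ and a fair coin. If $w_b=I_b$ for exactly one $b\in\{0,1\}$, then $A=b$. Otherwise $A$ equals the coin. We set $W=w_A$. The variables of $H$ follow $\tau^\sigma$, where $\sigma_V=\ell(w_0,w_1)$ is computed in the certifier for $V$. The induced distribution $\Pr^\star$ is rational and has $\Pr^\star(x)=1/2$.

\emph{Positivity.} Fix any instantiation of the observed variables. Its part in $H$ is produced by exactly one shift $\sigma$. Suppose it asks for $A=b$ and $W=w$ in the certifier for $V$. Take $w_b=w$ and let the coin be $b$. Two values of $w_{1-b}$ give $\ell(w_0,w_1)=\sigma_V$, so we can choose one that differs from $I_{1-b}$. Then $A=b$ and $W=w$. Doing this in every certifier shows that $\Pr^\star(\V)>0$.

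\emph{Identification.} Take any model that induces $\Pr^\star$, with distribution $\pi$ over mechanisms. Fix $V$ and its certifier, and put $m=|\Omega|$. Call the observable event $W\ne I_A$ a \emph{miss}. For a mechanism $\tau$, let $\mu_\tau(i_0,i_1)\in\{0,1\}$ indicate a miss on inputs $I_0=i_0$ and $I_1=i_1$. Since $W=w_A$,
\begin{equation}\label{eq:miss}
\mu_\tau(i_0,i_1)\ \ge\ \mathbf 1[w_0\ne i_0]\,\mathbf 1[w_1\ne i_1].
\end{equation}
For every $\tau$, the right side sums to $(m-1)^2$ over all $(i_0,i_1)$. Equality always holds in $M^\star$, so $\sum_{i_0,i_1}\Pr^\star(\text{miss}\mid i_0,i_1)=(m-1)^2$. This sum is also the expectation of $\sum_{i_0,i_1}\mu_\tau(i_0,i_1)$ under $\pi$. Hence \eqref{eq:miss} is an equality for all $(i_0,i_1)$ and all $\tau$ with $\pi(\tau)>0$.

Write $V(\z)$ for the state of $V$ in the natural run on $\z$. It does not depend on the inputs of any certifier. For all $\z$, $v$, $i_0$ and $i_1$ we now have
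\[
\Pr^\star(v,\ \text{miss}\mid\z,i_0,i_1)=\sum_{w_0\ne i_0}\ \sum_{w_1\ne i_1}\pi\bigl(V(\z)=v,\ w_0,\ w_1\bigr).
\]
The $m\times m$ matrix with entries $\mathbf 1[w\ne i]$ has eigenvalues $m-1$ and $-1$, so it and its Kronecker square are invertible. Therefore $\Pr^\star$ determines the joint distribution of $(V(\z),w_0,w_1)$, which must be the same as in $M^\star$. It follows that, with probability one under $\pi$, the state $V(\z)$ is the state of $V$ in $\tau^\circ(\z)$ plus $\ell(w_0,w_1)$.

This holds for every $V$ and $\z$, and $\ell(w_0,w_1)$ does not depend on $\z$. So each $\tau$ with $\pi(\tau)>0$ restricts on $H$ to a twin of some $\tau^\sigma$. By~\eqref{eq:shift}, the model has $\Pr_x(y)=\Pr^\star(y)$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:no}}

\begin{proof}
Fix the states and a mechanism $\tau$ with $\tau_X\ne x$. Each instantiation $\ba$ of $R_1,\dots,R_n$ gives a truth value to every atom.

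\emph{Step 1: either some rule is false at some $\ba$, or $\tau_{N_e}(\cdot,\cdot,\bk)$ is constant for some demand pair $e$ and some instantiation $\bk$ of $\K_e$.}

Suppose neither holds. Take the states of $R_i$ as the domain of coordinate $i$, and interpret each predicate by its atom. This respects scopes and satisfies the clauses of both copies. Since $\Phi$ has no solution, a demand $(p,i)$ fails in the first copy and a demand $(q,j)$ fails in the second. Let $e$ be this pair. The copies have disjoint coordinates, so the two failures combine into one instantiation $\bk$ of $\K_e$ at which $p$ and $q$ are false for all states of $R_i$ and $R_j$. By~\eqref{eq:link}, the atoms $(N_e,i)$ and $(N_e,j)$ are false there too. Thus $\tau_{N_e}(\cdot,\cdot,\bk)$ is constant in each argument for every value of the other. It is therefore constant, a contradiction.

\emph{Step 2: there are a watched set $\B$ and a twin of $\tau$ such that every treated run of the twin gives $\B$ an instantiation that occurs in no natural run.}

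Parent instantiations that contain $x$ are unused. By~\eqref{eq:twin}, we may redefine the children of $X$ on them freely. We distinguish three cases, which are exhaustive by Step~1.

\emph{Case 1: $\tau_{N_e}(\cdot,\cdot,\bk)$ is constant.} In natural runs with $\K_e=\bk$, the observed parents of $L_e$ are fixed, so $L_e$ takes at most one state. Let the twin set $\K_e$ to $\bk$ and $L_e$ to another state. Take $\B=\B_e$.

\emph{Case 2: a rule $c$ is false at $\ba$ and, for each literal $\neg\alpha$ of $c$, the function $\tau_{C_\alpha}$ is constant in $D_\alpha$ when $\K_\alpha$ is set as in $\ba$.} For each positive literal $p$ of $c$, the atom $p$ is false at $\ba$, so $\tau_{N_p}$ is constant in $R_0$ there. Hence all observed parents of $L_c$ are fixed in natural runs with $(R_1,\dots,R_n)=\ba$, and $L_c$ takes at most one state in them. Let the twin set $R_1,\dots,R_n$ to $\ba$ and $L_c$ to another state. Take $\B=\B_c$.

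\emph{Case 3: an atom $\alpha=(N,i)$ is true at some $\bk$, and $\tau_{C_\alpha}(\cdot,\bk)$ is nonconstant.} Define
\[
\nu(z_i)=\tau_N\bigl(\tau_{R_i}(\tau_X,z_i),\bk\bigr),\qquad
\gamma(z_i,z_D)=\tau_{C_\alpha}\bigl(\tau_{D_\alpha}(\nu(z_i),\bk,z_i,z_D),\bk\bigr).
\]
Every natural run with $\K_\alpha=\bk$ has $N=\nu(Z_i)$ and $C_\alpha=\gamma(Z_i,Z_D)$. Let the twin set $\K_\alpha$ to $\bk$. On parents $(x,z_i)$, let it set $R_i$ to a state $r$ with $\tau_N(r,\bk)\ne\nu(z_i)$. Such a state exists because $\alpha$ is true at $\bk$. In every treated run, the parent instantiation of $D_\alpha$ is now unused. This instantiation includes $z_i$ and $z_D$, so the twin can answer it with a state $d$ such that $\tau_{C_\alpha}(d,\bk)\ne\gamma(z_i,z_D)$. Take $\B=\B_\alpha$.

\emph{Step 3: $\tau$ is loose.}

Fix a state $y'$. We change the twin further at $F$, $T_\B$ and $Y$, none of which is a member or an ancestor of $\B$. Choose distinct states $f_0,f_1$ of $F$ and distinct states $t_0,t_1$ of $T_\B$. On parents $(x,\z)$, let $F=f_1$ if $T_\B=t_0$ in the natural run on $\z$, and let $F=f_0$ otherwise. On each unused parent instantiation that contains $f_b$, let $T_\B=t_b$. By Step~2, every treated run gives $T_\B$ an unused parent instantiation. So on every input, $T_\B$ has different states in the treated and natural runs.

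The parents of $Y$ include $T_\B$ and all inputs. Every treated run therefore gives $Y$ an unused parent instantiation. Let $Y=y'$ on all of these. We have changed only unused instantiations, so the result is a twin of $\tau$, and all its treated runs have $Y=y'$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:yes}}

\begin{proof}
Use the strict solution in both copies, and define $\tau^\circ$ by Table~\ref{tab:graph}. The rows for $N_p$ and $N_e$ fix the truth values of all atoms, so the row for $C_\alpha$ is well defined. The atom $(N_p,0)$ is true exactly where the predicate $p$ is. The function $p\wedge q$ can vary with $R_j$ only where $p$ is true, and with $R_i$ only where $q$ is true. Hence all rules, including~\eqref{eq:link}, are true everywhere.

Consider the treated run of any twin on any input $\z$. Let $r_0,\dots,r_n$ be the states of $R_0,\dots,R_n$ in this run. All parent instantiations of $N_p$, $N_e$ and $C_\alpha$ are used, because natural runs have $R_k=Z_k$ and $D_\alpha=Z_D$. By~\eqref{eq:twin}, these variables follow $\tau^\circ$ in the treated run. We show that the instantiation of each watched set also occurs in some natural run.

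\emph{The set $\B_\alpha$, for $\alpha=(N,i)$.} Compare the treated run with the natural run that has $Z_k=r_k$ for all $R_k\in\K_\alpha$, and all other inputs as in $\z$. The two runs agree on $\K_\alpha$, $Z_i$ and $Z_D$. If $\alpha$ is true at this context, then $C_\alpha=0$ in both. If $\alpha$ is false, then $N$ does not depend on $R_i$, so the runs agree on $N$. They then agree on all parents of $D_\alpha$. That instantiation is used, so the runs agree on $D_\alpha$ and hence on $C_\alpha$.

\emph{The set $\B_c$.} Take $Z_k=r_k$ for $1\le k\le n$. The natural run with $Z_0=Z_D=0$ has $L_c=0$. The one with $Z_0=Z_D=1$ has $L_c=1$, because some literal of $c$ is true. So both states of $L_c$ occur.

\emph{The set $\B_e$, for $e=((p,i),(q,j))$.} Take $Z_k=r_k$ for all $R_k\in\K_e$. Since the solution is strict, we can choose $Z_i$ and $Z_j$ to make $p$ and $q$ both true, or both false. So both states of $L_e$ occur.

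In natural runs $F=Z_F$, and $Z_F$ does not affect any watched set. We can therefore match the state of $F$ as well. Thus each $T_\B$ has a used parent instantiation in the treated run, and equals $0$. The parents of $Y$ then have the same states as in the natural run on $\z$, and so does $Y$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We first record what the four propositions give for an arbitrary clause system $\Phi$. Certifiers are joined to $H_\Phi$ only through $U$, so a mechanism of $H_\Phi^+$ is loose whenever its restriction to $H_\Phi$ is. Hence:
\begin{enumerate}
\item[(A)] if $\Phi$ has a strict solution, the effect is identifiable in $H_\Phi^+$ at a rational $\Pr^\star(\V)>0$ with binary $X$ and $Y$ (Propositions~\ref{prop:yes} and~\ref{prop:stable});
\item[(B)] if $\Phi$ has no solution, $H_\Phi^+$ is uninformative (Propositions~\ref{prop:no} and~\ref{prop:loose}).
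\end{enumerate}

Given $\TT$, let $\Phi$ have column coordinates $c_0,c_1$ and row coordinates $d_0,d_1$. Below, $i$ and $j$ range over $\{0,1\}$. The predicates are $\mathit{right}_i$ with scope $\{c_0,c_1\}$, $\mathit{up}_j$ with scope $\{d_0,d_1\}$, and $\mathit{tile}^t_{i,j}$ with scope $\{c_i,d_j\}$ for each $t\in\TT$. The demands are $(\mathit{right}_i,c_{1-i})$ and $(\mathit{up}_j,d_{1-j})$. The clauses are
\begin{align*}
&\textstyle\bigvee_{t\in\TT}\mathit{tile}^t_{i,j},\\
&\neg\mathit{right}_i\vee\neg\mathit{tile}^t_{i,j}\vee\neg\mathit{tile}^{t'}_{1-i,j}
&&\text{if $t'$ cannot be placed to the right of $t$,}\\
&\neg\mathit{up}_j\vee\neg\mathit{tile}^t_{i,j}\vee\neg\mathit{tile}^{t'}_{i,1-j}
&&\text{if $t'$ cannot be placed above $t$.}
\end{align*}
Let $G_\TT=H_\Phi^+$.

Suppose that $\TT$ admits a periodic tiling. By repeating it, we obtain a tiling of $\mathbb Z_{2k}\times\mathbb Z_{2k}$ for some $k\ge2$. Let $c_i$ range over the residues of parity $i$, and $d_j$ over those of parity $j$. Let $\mathit{right}_i$ mean $c_{1-i}=c_i+1$, and let $\mathit{up}_j$ mean $d_{1-j}=d_j+1$. Let $\mathit{tile}^t_{i,j}$ mean that $t$ is at position $(c_i,d_j)$. This is a strict solution, so (A) gives (a).

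Conversely, suppose that $\Phi$ has a solution. For each element of the domain of $c_i$, choose a successor in the domain of $c_{1-i}$ that makes $\mathit{right}_i$ true. This defines a function on the disjoint union of two finite domains, so it has a cycle $(u_s)_{s\in\mathbb Z_k}$. The row coordinates give a cycle $(v_h)_{h\in\mathbb Z_l}$ in the same way. If $u_s$ is a value of $c_i$ and $v_h$ is a value of $d_j$, place at $(s,h)$ a tile $t$ for which $\mathit{tile}^t_{i,j}(u_s,v_h)$ is true. The first clause provides such a tile. The values $u_s,u_{s+1},v_h$ belong to three distinct coordinates, so the second family of clauses shows that horizontal neighbors match. The third family does the same for vertical neighbors. We have found a periodic tiling. Thus, if there is no periodic tiling, $\Phi$ has no solution and (B) gives (b).

The effect in $G_\TT$ is therefore sometimes identifiable iff $\TT$ admits a periodic tiling, and $G_\TT$ is uninformative iff it does not. Both properties are undecidable by the theorem of \citet{gurevich72}.
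\end{proof}

\subsection*{Proof of Corollary~\ref{cor:certs}}

\begin{proof}
With such certificates, we could search in parallel for a periodic tiling by $\TT$ and for a certificate for $G_\TT$. Exactly one search would succeed, and we would decide the periodic tiling problem.

For the second claim, fix the states of a single-confounder graph. There are finitely many mechanisms, and both $\Pr(\V)$ and $\Pr_x(y)$ are polynomials in $\pi$ and the input distributions. Identifiability at some $\Pr^\star(\V)>0$ is then a first-order sentence over the reals, and is decidable \citep{tarski51}. A computable bound on the number of states would let us try all cases, contradicting Theorem~\ref{thm:main}.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:robust}}

\begin{proof}
The claim for case (b) is the definition of an uninformative graph. In case (a), fix the observed states used by $\Pr^\star$, and give $U$ one state per mechanism. The resulting set of models is compact and realizes every point of every identified set. Both $\Pr(\V)$ and $\Pr_x(y)$ are continuous on it.

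As induced distributions tend to $\Pr^\star$, the diameters of their identified sets tend to $0$. Otherwise, passing to subsequences would give two models that induce $\Pr^\star$ and disagree on the effect. Meanwhile, the lengths of the natural intervals tend to $1-\Pr^\star(x)=1/2$. The required inequality thus holds on a neighborhood of a model that induces $\Pr^\star$. Every such neighborhood contains a nonempty open set of models with strictly positive CPTs.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:binary}}

\begin{proof}
A dependency quantified Boolean formula consists of a CNF formula over bits $b_1,\dots,b_k$ and $f_1,\dots,f_l$, together with sets $S_1,\dots,S_l\subseteq\{1,\dots,k\}$. It is true if each $f_j$ can be replaced by a function of $(b_i)_{i\in S_j}$ so that the CNF holds for all $b_1,\dots,b_k$. Deciding truth is NEXP-complete \citep{peterson01}.

Build a clause system $\Phi$ with coordinates $1,\dots,k$. It has predicates $b_i$ and $b_i'$ with scope $\{i\}$, and predicates $f_j$ with scope $S_j$. Its demands are $(b_i,i)$ and $(b_i',i)$. Its clauses are those of the CNF and $\neg b_i\vee\neg b_i'$ for each $i$.

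If the formula is true, take all domains to be $\{0,1\}$. Let $b_i$ be the value of coordinate $i$, let $b_i'$ be its negation, and let the $f_j$ be the witnessing functions. This is a strict solution. By Propositions~\ref{prop:yes} and~\ref{prop:stable}, the effect is identifiable in $H_\Phi^+$ at some $\Pr^\star(\V)>0$ over binary variables.

Conversely, in any solution each coordinate $i$ has a value at which $b_i$ is true. It also has a value at which $b_i'$ is true, and hence $b_i$ is false. Restricting the $f_j$ to these values shows that the formula is true. So if the formula is false, $H_\Phi^+$ is uninformative by (B). Finally, $H_\Phi^+$ can be built in polynomial time, since the number of demand pairs is quadratic in the size of $\Phi$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:infinite}}

\begin{proof}
Let $\TT$ tile the plane but admit no periodic tiling. By Theorem~\ref{thm:main}(b), $G_\TT$ is uninformative for finite state sets. Using $\mathbb Z$ in place of $\mathbb Z_{2k}$, a tiling of the plane gives a strict solution with countable domains. The proof of Proposition~\ref{prop:yes} does not use finiteness, so we obtain a stable mechanism.

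It remains to adapt the certifier of each variable $V$ with infinitely many states. Take $\Gamma_V=\mathbb Z$ and $\Omega=\mathbb Z\times\{0,1\}$. Each $g\in\mathbb Z$ defines a partition of $\Omega$ into four \emph{cells}, namely $\{g\}\times\{b\}$ and $(\mathbb Z\setminus\{g\})\times\{b\}$ for $b=0,1$. Let $I_0$ and $I_1$ range over all cells, with the two members of each pair naming the two factors. In the proof of Proposition~\ref{prop:stable}, replace $w_b=I_b$ by $w_b\in I_b$, and let a miss be the event $W\notin I_A$. Replace uniform distributions on infinite sets by any strictly positive distributions.

Positivity holds as before, since no cell contains both $(g,0)$ and $(g,1)$ for any $g$. For identification, fix $g_0,g_1\in\mathbb Z$ and let $i_b$ range over the four cells defined by $g_b$. The earlier argument, with $m=4$, shows that $\Pr^\star$ determines the joint distribution of $V(\z)$ and the cells that contain $w_0$ and $w_1$. Every singleton of $\Omega$ is a cell of some partition. So $\Pr^\star$ determines the joint distribution of $(V(\z),w_0,w_1)$. There are countably many inputs $\z$, so almost every mechanism restricts to a twin of some $\tau^\sigma$. Hence $\Pr_x(y)=\Pr^\star(y)$ in every model that induces $\Pr^\star$.
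\end{proof}

\end{document}
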